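# Deep Distributed Convolutional Neural Networks: Saturation at Constant Width

Claude

*Autonomous unpublished manuscript*

**Abstract**

The universality of deep distributed convolutional neural networks (DDCNNs) was established for networks that widen at every layer. We ask what depth can achieve when the width stays equal to the data dimension $d\ge2$ and a map from a cube in $\mathbb R^d$ to $\mathbb R^d$ is approximated uniformly. Our answer does not depend on the architecture. Suppose that each layer is a continuous self-map of $\mathbb R^d$ under which a dense set of points has at most $M$ preimages. Then, with unlimited depth, the worst-case error on a Hölder ball of order $\alpha$ has exact order $M^{-\alpha/d}$, and a single polynomial layer attains this order. Hence fixed-size DDCNN, residual, spline and attention blocks with the usual activations are not universal for such maps at width $d$. For complex polynomial targets we give an exact criterion for approximability. We also show what the multiple biases of a DDCNN contribute. At width $d$, a filter length of order $k$ is necessary and sufficient to approximate an arbitrary continuous map of $k\ge2$ coordinates while preserving the others, once $d$ is large in terms of the map and the accuracy. Fully connected networks of width $d$ cannot do this with any continuous activation.

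Keywords: deep learning, deep distributed convolutional neural networks, universality, saturation, covering map

Mathematics Subject Classification 2020: 68T07, 41A25, 41A63, 55M25

## 1 Introduction and Main Results

A classical multi-layer neural network is a composition of maps
$$x\mapsto\sigma(Ax-b)\tag{1.1}$$
followed by an affine map. Here $A$ is a matrix, $b$ is a bias vector, and the activation $\sigma$ acts componentwise. Unless stated otherwise, $\sigma(u)=\max\{u,0\}$ is the ReLU. In a convolutional network, $A$ is a banded Toeplitz matrix.

Zhou [22] introduced **deep distributed convolutional neural networks** (DDCNNs), in which every connection has its own bias. He proved that they approximate all continuous functions as the depth grows, with a fixed filter length. In [23] he obtained the same conclusion with one bias per neuron. In both theorems each layer is wider than the one before, so the effect of depth is not separated from the effect of widening. The second theorem also raises the question whether multiple biases contribute anything.

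In this paper we study both questions at constant width, for maps from signals to signals. We write $|\cdot|$ for the maximum norm of a vector and $\Omega_d=[-1,1]^d$. The symbols $\|\cdot\|$ and $\operatorname{dist}$ refer to the uniform norm of $C(\Omega_d,\mathbb R^d)$. A family of networks is called **universal** if it is dense in this space.

**Definition 1.** *A **distributed layer** of width $D$ and radius $r\ge1$ is a map $\Psi:\mathbb R^D\to\mathbb R^D$ of the form*
$$\Psi(x)_i=c_i+\sum_{1\le k\le D,\ |i-k|\le r}w_{i-k}\,\sigma(x_k-b_{k,i}),\qquad i=1,\dots,D.\tag{1.2}$$
*For $D\ge d$, the **hypothesis space** $\mathcal D(D,r)$ consists of the maps obtained by padding $x\in\mathbb R^d$ with $D-d$ zeros, applying any finite number of such layers, and then applying an affine map $\mathbb R^D\to\mathbb R^d$.*

Formula (1.2) is the layer of [22] with filter length $s=2r$ and with the $r$ outermost outputs on each side discarded. The constants $c_i$ can be absorbed into the next layer.

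Known lower bounds on the width of networks (1.1) assume that the activation is monotone or a limit of injective functions. See Hanin and Sellke [7], Johnson [9], Hwang [8], Ren and Lim [16], and Chu and Weinkove [4]. Every layer of constant width is then a limit of injective maps. A distributed layer need not be such a limit: on a compact set it can equal $(\sigma(x_1)+x_2/2,\ x_1+x_2)$, which folds the plane.

Residual and attention blocks can fold as well. Stacks of such blocks of fixed size are universal in integral norms without any widening [14, 21]. Obstructions for narrow residual networks, based on critical points, are studied in [12]. To our knowledge, no obstruction to uniform approximation was known for general folding layers of bounded size. We obtain one that uses a single number attached to a layer.

**Definition 2.** *The **valence** $\operatorname{val}(\Psi)$ of a continuous map $\Psi:\mathbb R^d\to\mathbb R^d$ is the least $M\in\{0,1,\dots,\infty\}$ such that the points with at most $M$ preimages are dense in $\mathbb R^d$. For $M\in\mathbb N$, let*
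$$\mathcal N_M=\{\Psi_J\circ\dots\circ\Psi_1:\ J\in\mathbb N,\ \operatorname{val}(\Psi_j)\le M\text{ for all }j\}.$$

A layer in this sense may be a whole block that is wide inside, provided that its input and output lie in $\mathbb R^d$. All homeomorphisms and all affine maps are admissible layers. The valence of a composition can be as large as $M^J$, so counting the preimages of the whole network gives no bound independent of depth.

For $\alpha=m+\beta$ with $m\in\mathbb Z_+$ and $0<\beta\le1$, let $\mathcal H^\alpha$ be the unit ball of $C^{m,\beta}(\Omega_d,\mathbb R^d)$. Our main result, proved in Section 5, says that unlimited depth gives the same order of approximation as one layer.

**Theorem 1.** *Let $d\ge2$ and $\alpha>0$.*

*(a) There are $c,C>0$, depending only on $d$ and $\alpha$, such that*
$$cM^{-\alpha/d}\le\sup_{f\in\mathcal H^\alpha}\operatorname{dist}(f,\mathcal N_M)\le CM^{-\alpha/d},\qquad M\in\mathbb N.\tag{1.3}$$
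*The upper bound is attained with one polynomial layer. For $\alpha\le2$ it is also attained with one piecewise affine layer having at most $M$ pieces.*

*(b) Each $\mathcal N_M$ is nowhere dense in $C(\Omega_d,\mathbb R^d)$. There is a single $C^\infty$ map $f^*$ with $\operatorname{dist}(f^*,\mathcal N_M)>0$ for every $M$.*

**Corollary 1.** *Let $d\ge2$ and $\alpha>0$. Consider networks of any depth built from affine self-maps of $\mathbb R^d$ and one of the following kinds of layers on $\mathbb R^d$. Their worst-case error on $\mathcal H^\alpha$ is at least a positive constant, depending on $d$ and $\alpha$, times*

1. *$r^{-\alpha}$, for distributed layers of radius $r$;*
2. *$n^{-\alpha}$, for residual blocks $x+V\sigma(Ax-b)$ with $n$ hidden neurons;*
3. *$(nN)^{-\alpha}$, for Kolmogorov–Arnold layers $\big(\sum_k\varphi_{ik}(x_k)\big)_i$ [15], where the $\varphi_{ik}$ are continuous splines of degree at most $N\ge1$ on a common partition of $\mathbb R$ into $n$ intervals.*

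*Moreover, let $\{\Psi_\theta\}$ be continuous self-maps of $\mathbb R^d$ such that $(\theta,x)\mapsto\Psi_\theta(x)$ is definable in an o-minimal expansion of the real field. Then their compositions are not universal.*

The last assertion covers every block given by a fixed formula in arithmetic operations, maxima, roots, $\exp$, $\log$ and $\operatorname{erf}$ [19]. This includes transformer blocks of fixed size, with $d$ the total dimension of the token array. Integral norms behave differently: $\mathcal D(d,1)$ is dense in $L^q(\Omega_d,\mathbb R^d)$ for $1\le q<\infty$. This follows from Lemma 3 below and the corresponding theorem for ReLU networks of width $d\ge2$ [11].

For complex polynomials the obstruction can be described exactly. If $F$ is a map of $k$ variables into $\mathbb R^k$, we write $(F\times\mathrm{id})(u,t)=(F(u),t)$ for $t\in\mathbb R^{d-k}$.

**Theorem 2.** *Let $d\ge2$, $M\in\mathbb N$, and let $P$ be a nonconstant polynomial on $\mathbb C=\mathbb R^2$. Then $P\times\mathrm{id}$ can be approximated by $\mathcal N_M$ uniformly on every compact set if and only if $P$ is a composition of complex polynomials of degree at most $M$.*

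For example, valence $3$ suffices for $z^6$, while the indecomposable polynomial $z^6+z$ requires valence $6$.

We next determine, up to a constant factor, how much padding a DDCNN with fixed filter length needs.

**Theorem 3.** *Let $D\ge d\ge2$ and $r\ge1$. The space $\mathcal D(D,r)$ is universal if $D\ge2d$. If it is universal, then $D\ge\max\{d+1,\ 3d/2-r\}$.*

Our last theorem identifies an effect of multiple biases that no choice of activation can reproduce.

**Theorem 4.** *Let $k\ge2$.*

*(a) Let $r\ge3k+3$. For every $F\in C(\Omega_k,\mathbb R^k)$ and $\epsilon>0$ there is $d_0$ such that $\operatorname{dist}(F\times\mathrm{id},\mathcal D(d,r))<\epsilon$ for all $d\ge d_0$.*

*(b) Let $1\le r\le(k-1)/2$. There are $F\in C(\Omega_k,\mathbb R^k)$ and $\rho>0$ such that $\operatorname{dist}(F\times\mathrm{id},\mathcal D(d,r))\ge\rho$ for all $d\ge k$.*

*(c) Let $F(z)=z^2$ on $\mathbb C$. There is $\rho>0$ such that, for all $d\ge2$, every fully connected network of width $d$ with arbitrary continuous activations is at distance at least $\rho$ from $F\times\mathrm{id}$.*

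The proof in [22] factorizes a long filter into short ones. Parts (a) and (b) show that distributed layers of constant width admit no such factorization, even approximately.

Our lower bounds concern uniform approximation with $d$ outputs. We do not decide whether DDCNNs of width $d$ approximate all scalar functions, or whether general blocks of bounded size can be universal at some width strictly between $d$ and $2d$.

## 2 Novelty of Analysis

The first idea concerns a target that is a covering map with $p$ sheets. A network approximating it must eventually bring all the sheets together. We show that in $\mathbb R^d$ this cannot be done a little at a time. If the images of two sheets touch at some layer, then they overlap along every continuation of the two sheets. The sheets therefore merge in classes of equal size. When $p$ is prime, all of them merge in one layer, which must have valence at least $p$.

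The second idea makes this quantitative. A closed tube of thickness of order $1/n$ can pass through all $n^d$ cells of a grid. It can then be wound about $n^d$ times around a small circle by a map with controlled derivatives.

The third idea uses two biases on the same neuron. The coordinates that must be preserved temporarily hold the full record of a computation. One distributed layer then erases the record and the input together.

These ideas have classical antecedents. The link between monodromy and exact decomposition is due to Ritt [17] and underlies topological Galois theory [10]. Our contribution is that the link survives approximation by compositions of merely continuous maps, with a tolerance independent of their number. The homotopy in Lemma 1 is the standard one for maps with small fibers, a subject going back to Borsuk [2]. The third idea is related to reversible and catalytic computation [1, 3]. Lemmas 5 and 7 adapt to distributed layers the embedding method of [8] and the use of immersed projective spaces in [4].

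The analysis is carried out in three steps.

1. Section 3 describes how the sheets of a covering merge.
2. Section 4 constructs distributed layers and lifts them to injective maps.
3. Section 5 builds the targets and proves the main results.

## 3 Merging of Sheets

Let $B(y,R)=\{z:|z-y|<R\}$, and let $\bar B(y,R)$ be its closure.

**Theorem 5.** *Let $U,V\subset\mathbb R^d$ be open and let $f:U\to V$ be a covering map with $p<\infty$ sheets. Let $\epsilon>0$ and $\emptyset\ne Y\subset V$ satisfy $\bar B(y,6\epsilon)\subset V$ for all $y\in Y$. Assume that $X=f^{-1}(Y)$ is path connected. Let $\Psi_1,\dots,\Psi_J$ be continuous self-maps of $\mathbb R^d$ with*
$$|\Psi_J\circ\dots\circ\Psi_1(x)-f(x)|<\epsilon,\qquad x\in U.$$
*Then the fibers of $f$ over $Y$ carry equivalence relations $\sim_0,\dots,\sim_J$ with the following properties.*

*(i) The relation $\sim_0$ is equality, $\sim_J$ has one class in each fiber, and $\sim_{j-1}$ refines $\sim_j$.*

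*(ii) Each $\sim_j$ is preserved by lifting paths in $Y$.*

*(iii) All classes of $\sim_j$ have the same size $k_j$, and $k_j/k_{j-1}$ is an integer not exceeding $\operatorname{val}(\Psi_j)$.*

*In particular, if $p$ is prime, then $\operatorname{val}(\Psi_j)\ge p$ for some $j$.*

For $0\le j\le J$, split the network into
$$g_j=\Psi_j\circ\dots\circ\Psi_1,\qquad G_j=\Psi_J\circ\dots\circ\Psi_{j+1},$$
with $g_0=G_J=\mathrm{id}$. For $x\in X$ and $y=f(x)$, let $s_x:\bar B(y,6\epsilon)\to U$ be the continuous inverse branch of $f$ with $s_x(y)=x$. The branches through distinct points of a fiber have disjoint images. Put $\phi^j_x=g_j\circ s_x$. By hypothesis,
$$|G_j(\phi_x^j(z))-z|<\epsilon,\qquad z\in\bar B(y,6\epsilon).\tag{3.1}$$
Hence, for $x,x'$ in the same fiber, possibly equal,
$$\phi^j_x(z)=\phi^j_{x'}(z')\ \Longrightarrow\ |z-z'|<2\epsilon.\tag{3.2}$$
We abbreviate $S_x^j(R)=\phi^j_x(B(y,R))$. This set is connected.

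The following lemma is where the equality of width and dimension is used.

**Lemma 1.** *Let $\epsilon\le R\le5\epsilon$. If $Z\subset\mathbb R^d$ is connected, $g_j(x)\in Z$ and $G_j(Z)\subset B(y,R)$, then $Z\subset S_x^j(R+\epsilon)$.*

*Proof.* Write $\phi=\phi_x^j$ and $B=B(y,R+\epsilon)$. By (3.1), $|G_j(\phi(z))-y|>R$ for $z\in\partial B$, so $Z$ misses $\phi(\partial B)$. The Brouwer degree $\deg(\phi,B,\cdot)$ is therefore constant on $Z$. It suffices to show that it is nonzero at $\phi(y)=g_j(x)$.

Consider
$$H_t(v)=\phi(y+(1-t)v)-\phi(y-tv),\qquad |v|\le R+\epsilon,\quad 0\le t\le\tfrac12.$$
When $|v|=R+\epsilon$, the two arguments of $\phi$ are at distance at least $2\epsilon$, so $H_t(v)\ne0$ by (3.2). Thus $\deg(\phi,B,\phi(y))$ equals the degree of $H_{1/2}$ at $0$. The map $H_{1/2}$ is odd, so this degree is odd by Borsuk's theorem [5, §4]. □

**Lemma 2.** *For $x,x'\in X$ in the same fiber, the following are equivalent:*

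*(A) $g_j(x')\in S_x^j(2\epsilon)$;*

*(B) $S_x^j(2\epsilon)\cap S_{x'}^j(2\epsilon)\ne\emptyset$;*

*(C) $S_x^j(4\epsilon)\cap S_{x'}^j(4\epsilon)\ne\emptyset$.*

*Proof.* Clearly (A) implies (B), and (B) implies (C). Under (C), the set $Z=S_x^j(4\epsilon)\cup S_{x'}^j(4\epsilon)$ is connected, and $G_j(Z)\subset B(y,5\epsilon)$ by (3.1). Lemma 1 gives $\phi_{x'}^j(y)=\phi_x^j(z)$ for some $z\in B(y,6\epsilon)$. By (3.2), $|z-y|<2\epsilon$, which is (A). □

*Proof of Theorem 5.* Write $x\sim_jx'$ when the conditions of Lemma 2 hold. This relation is reflexive and symmetric by (B). If $x\sim_jx'$ and $x''\sim_jx'$, then by (A) the point $g_j(x')$ lies in both $S^j_x(2\epsilon)$ and $S^j_{x''}(2\epsilon)$. So the relation is transitive.

(i) Distinct branches have disjoint images, so $\sim_0$ is equality. Since $S^j_x(R)=\Psi_j(S_x^{j-1}(R))$, each relation refines the next. For $j=J$, apply Lemma 1 to $Z=B(y,\epsilon)$. This set contains $g_J(x')$ for every $x'$ in the fiber, so (A) always holds.

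(ii) Let $\tilde y\in Y$ with $|\tilde y-y|<2\epsilon$, and put $\tilde x=s_x(\tilde y)$ and $\tilde x'=s_{x'}(\tilde y)$. The branches $s_x$ and $s_{\tilde x}$ agree on the convex intersection of their domains. Hence $S_x^j(2\epsilon)\subset S^j_{\tilde x}(4\epsilon)$, and likewise for $x'$. Condition (B) for $x,x'$ thus gives condition (C) for $\tilde x,\tilde x'$. The converse follows by symmetry. Subdividing a path into short pieces proves (ii).

(iii) By (ii) and the path connectedness of $X$, all classes of $\sim_j$ have the same size $k_j$. Each of them is a union of $q=k_j/k_{j-1}$ classes of $\sim_{j-1}$. Choose representatives $x_1,\dots,x_q$ of the classes in one such union, lying over a point $y$.

Let $Z$ be the connected component of the open set $G_j^{-1}(B(y,3\epsilon))$ that contains $g_j(x_1)$. Then $Z$ is open and nonempty. Each set $S^j_{x_i}(2\epsilon)$ is connected, lies in $G_j^{-1}(B(y,3\epsilon))$, and contains $g_j(x_1)$ by (A). Therefore $g_j(x_i)\in Z$, and Lemma 1 yields
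$$Z\subset S_{x_i}^j(4\epsilon)=\Psi_j\big(S_{x_i}^{j-1}(4\epsilon)\big),\qquad i=1,\dots,q.$$
The sets $S_{x_i}^{j-1}(4\epsilon)$ are pairwise disjoint by Lemma 2. So every point of $Z$ has at least $q$ preimages under $\Psi_j$, and $\operatorname{val}(\Psi_j)\ge q$.

Finally, $p=\prod_{j=1}^Jk_j/k_{j-1}$. If $p$ is prime, one of the factors equals $p$. □

## 4 Distributed Layers of Constant Width

Call a function $e:\mathbb R\to\mathbb R$ an **edge function** if it is $0$, the identity, or $\sigma(\cdot-b)$. On a compact set, a large bias makes $\sigma(x_k-b_{k,i})$ vanish. A very negative bias makes it equal to $x_k$ up to a constant, which $c_i$ cancels. So on compact sets a layer (1.2) can have any prescribed edge function on each connection. The image of a compact set under a layer is compact, so this applies at every depth.

### 4.1 Elementary operations

**Lemma 3.** *Let $D\ge2$. On any compact subset of $\mathbb R^D$, compositions of distributed layers of radius $1$ realize exactly every affine self-map, the componentwise ReLU, and every shear $x_i\leftarrow x_i+\lambda e(x_k)$, where $i\ne k$, $\lambda\in\mathbb R$ and $e$ is an edge function.*

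*Proof.* Take $w_0=1$. Using only diagonal connections, one layer gives translations, the ReLU and coordinate projections. With one off-diagonal connection it gives the shears with $|i-k|=1$. The linear shears among these generate $SL_D(\mathbb R)$.

One layer also gives $x\mapsto(w_{-1}x_2,\ w_1x_1,\ x_3,\dots,x_D)$, whose determinant is arbitrary. Hence we obtain all invertible matrices and, with the projections, all matrices. Conjugation by permutation matrices gives the remaining shears. □

### 4.2 Computing in occupied coordinates

**Lemma 4.** *Let $N(u)=\sum_{j=1}^mc_j\sigma(a_j\cdot u-b_j)$ with $a_j,c_j\in\mathbb Z^k$ and $b_j\in\mathbb R$. There is $n$ such that, for every $d\ge n$, the map $N\times\mathrm{id}$ lies in the closure of $\mathcal D(d,3k+3)$.*

*Proof.* We first write a program for $N$ on $K=2k+2$ registers, ordered as
$$u_1,\dots,u_k,\ A,\ T,\ o_1,\dots,o_k.$$
The last $k+2$ registers start at zero. The allowed instructions are $R\leftarrow0$ and $R\leftarrow R-e(R')$, where $R'\ne R$ and $e$ is an edge function. For distinct $R,R'$ other than $T$, the addition $R\leftarrow R+e(R')$ is carried out by
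$$T\leftarrow0,\qquad T\leftarrow T-e(R'),\qquad R\leftarrow R-T.$$
For each $j$, the program clears $A$ and accumulates $a_j\cdot u$ in it by additions and subtractions. It then adds $c_j\sigma(A-b_j)$ to $(o_1,\dots,o_k)$ in the same way.

List the contents of all $K$ registers at the start and after each instruction. This gives a sequence $z_1,\dots,z_n$ that begins with $u$ and ends with $N(u)$. For $k<i\le n$ it satisfies
$$z_i=\Lambda_i(z):=\sum_{l=1}^{2K-1}v_l\,e_{i,l}(z_{i-l}),\qquad v_K=1,\quad v_l=-1\ \ (l\ne K),\tag{4.1}$$
with edge functions $e_{i,l}$, where terms with $l\ge i$ are omitted. Indeed, the previous content of the same register stands $K$ places earlier. The previous content of any other register stands $l$ places earlier, for some $l\in\{1,\dots,2K-1\}\setminus\{K\}$.

Now let the input be $(u,t_{k+1},\dots,t_d)\in\Omega_d$, and let $\eta>0$. Multiply coordinates $k+1,\dots,n$ by $\eta$. Then add $\Lambda_i$ to coordinate $i$, for $i=k+1,\dots,n$ in turn. Lemma 3 allows both steps. The resulting vector $x$ satisfies
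$$x_i=u_i\ \ (i\le k),\qquad x_i=\Lambda_i(x)+\eta t_i\ \ (k<i\le n),\qquad x_i=t_i\ \ (i>n).$$
As $\eta\to0$, we have $x_i\to z_i$ uniformly for $i\le n$.

Next apply the map $x\mapsto y$ given by
$$y_i=x_{i+k}-\Lambda_{i+k}(x)\ \ (i\le n-k),\qquad y_i=x_i\ \ (i>n-k).$$
This is one distributed layer, with filter $w_{-k}=1$ and $w_{l-k}=-v_l$ for $1\le l\le2K-1$. The rows $i>n-k$ use only $w_0=-v_k=1$. The radius is $2K-1-k=3k+3$. The output is
$$y=(\eta t_{k+1},\dots,\eta t_n,\ x_{n-k+1},\dots,x_n,\ t_{n+1},\dots,t_d).$$
A linear map turns this into $(x_{n-k+1},\dots,x_n,\ t_{k+1},\dots,t_d)$, which tends uniformly to $(N(u),t)$. □

### 4.3 Lifting to injective maps

Call a continuous map $\Psi:\mathbb R^D\to\mathbb R^D$ **$r$-liftable** if $(x,t)\mapsto(\Psi(x),0)$ is a locally uniform limit of injective continuous self-maps of $\mathbb R^D\times\mathbb R^r$. Compositions of $r$-liftable maps are $r$-liftable. So are affine maps, because invertible matrices are dense.

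**Lemma 5.** *A distributed layer of radius $r<D$ is $r$-liftable. A map that applies a continuous function to each coordinate is $1$-liftable.*

*Proof.* For a distributed layer, choose $\kappa\in\{\pm1\}$ with $\kappa w_{-r}\ge0$. For $\eta>0$, map $(x,t)$ to $(y,\eta x_1,\dots,\eta x_r)$, where
$$y_i=\Psi(x)_i+\eta\kappa x_{i+r}\ \ (i\le D-r),\qquad y_{D-r+i}=\Psi(x)_{D-r+i}+\eta t_i\ \ (1\le i\le r).$$
For $i\le D-r$, the value $y_i$ depends only on $x_1,\dots,x_{i+r}$ and is strictly monotone in $x_{i+r}$. So the image determines $x_1,\dots,x_D$ successively, and then $t$. Letting $\eta\to0$ proves the first claim.

For the second claim it suffices to treat one coordinate at a time. The maps $(x,t)\mapsto(\psi(x_1)+\eta t,\ x_2,\dots,x_D,\ \eta x_1)$ are injective and have the required limit. □

## 5 Target Maps and Error Bounds

### 5.1 A covering with many sheets

Let $Y$ be the circle of radius $2$ about the origin in $\mathbb C\times\{0\}\subset\mathbb R^d$. Let $V$ be its open Euclidean $\frac12$-neighborhood. With $\epsilon_d=1/(24\sqrt d)$, we have $\bar B(y,6\epsilon_d)\subset V$ for all $y\in Y$.

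**Lemma 6.** *For each $M\in\mathbb N$ there are an integer $n\le4M^{1/d}$, a prime $p>M$, an open set $U$, and a $C^\infty$ map $F_M:\mathbb R^d\to\mathbb R^d$ supported in $(0,n+1)^d$, with the following properties. The derivatives of $F_M$ of each order $l\ge0$ are bounded by constants depending only on $l$ and $d$. The restriction $F_M|_U$ is a $p$-sheeted covering of $V$, and the preimage of $Y$ in $U$ is a single closed curve.*

*Proof.* Choose a prime $p\in(M,2M]$ by Bertrand's postulate. Let $n$ be the least positive even integer with $n^d\ge2M$. Then $n\le4M^{1/d}$.

The grid graph $\{1,\dots,n\}^{d-1}$ has a Hamiltonian path. Hence $\{1,\dots,n\}^d$ contains a spanning $n\times n^{d-1}$ grid, which has a Hamiltonian cycle because $n$ is even. Round each corner of this cycle within distance $1/10$ of its vertex, using one fixed smooth model. We obtain an embedded closed curve $\gamma:\mathbb R/L\mathbb Z\to\mathbb R^d$ of unit speed, with $L\ge n^d/2$.

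Up to translation, $\gamma$ has only finitely many local configurations as $n$ varies. So its derivatives of each order are bounded independently of $n$, and it has an embedded tubular neighborhood whose radius is independent of $n$.

Transport an orthonormal normal frame along $\gamma$ by $e_i'=-(e_i\cdot\gamma'')\gamma'$. After one circuit the frame has changed by a rotation $\exp(S)$, where $S$ is skew-symmetric of spectral norm at most $\pi$. Correcting by $\exp(-tS/L)$ makes the frame periodic and keeps its derivatives bounded. For a small $a\in(0,\frac12)$ depending only on $d$, the map
$$\tau(t,v)=\gamma(t)+a\sum_{i=1}^{d-1}v_ie_i(t),\qquad t\in\mathbb R/L\mathbb Z,\quad |v|_2<1,$$
is a diffeomorphism onto an open subset of $(0,n+1)^d$. The derivatives of $\tau^{-1}$ are bounded independently of $n$.

Fix a smooth function $\chi$ supported in $\{|v|_2<1\}$ and equal to $1$ for $|v|_2\le\frac12$. Set
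$$F_M(\tau(t,v))=\chi(v)\Big((2+v_1)e^{2\pi\mathrm i\,pt/L},\ v_2,\dots,v_{d-1}\Big),$$
and $F_M=0$ elsewhere. The derivative bounds hold because $p/L\le2$. On $U=\tau(\{|v|_2<\frac12\})$ the map is a $p$-sheeted covering of $V$, and the preimage of $Y$ is $\gamma$. □

Let $Q\subset\Omega_d$ be a cube, and let $T_Q$ be the dilation and translation that takes $Q$ onto $[0,n+1]^d$. Theorem 5 gives, for any $y_0\in\mathbb R^d$ and $\delta>0$,
$$f=y_0+\delta F_M\circ T_Q\ \text{ on }Q\quad\Longrightarrow\quad\operatorname{dist}(f,\mathcal N_M)\ge\delta\epsilon_d.\tag{5.1}$$

### 5.2 A map with no injective lift

**Lemma 7.** *Let $q\ge1$, and suppose that $k\ge2q+1$ or $(k,q)=(2,1)$. There are $F\in C(\Omega_k,\mathbb R^k)$ and $\rho>0$ such that, for every $d\ge k$, every injective continuous map $(g,h):\Omega_d\to\mathbb R^d\times\mathbb R^q$ satisfies $\|g-F\times\mathrm{id}\|\ge\rho$. When $(k,q)=(2,1)$, one may take $F(z)=z^2$.*

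*Proof.* Regard the unit sphere $S^q$ as a subset of $\mathbb R^k$. We first find $F$ that is a local diffeomorphism near $\frac12S^q$ and for which $y(\xi):=F(\xi/2)$ is even on $S^q$. For $(k,q)=(2,1)$, the map $z^2$ has these properties.

Otherwise, let $y(\xi)$ be the self-convolution $\xi*\xi\in\mathbb R^{2q+1}\subset\mathbb R^k$ of $\xi\in S^q\subset\mathbb R^{q+1}$. This map is even. It is an immersion, because convolution with a nonzero finite sequence is injective. Its normal bundle is stably trivial and has rank $k-q>q$, so it is trivial. Hence $\xi/2\mapsto y(\xi)$ extends to a local diffeomorphism on a tubular neighborhood of $\frac12S^q$. Restrict it to a smaller closed neighborhood and extend continuously to obtain $F$.

Put $f=F\times\mathrm{id}$, and regard $y(\xi)$ as a point of $\mathbb R^d$. Apply the inverse function theorem to $F$. It gives $\rho\in(0,1]$, independent of $d$, and a continuous map $s:S^q\times\bar B(0,\rho)\to\Omega_d$ such that
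$$f(s(\xi,v))=y(\xi)+v,$$
with the first $k$ coordinates of $s(\xi,v)$ within Euclidean distance $\frac14$ of $\xi/2$. In particular, $s(\xi,v)\ne s(-\xi,-v)$.

Suppose that $\|g-f\|<\rho$. Define
$$\Theta(\xi,v)=(g,h)(s(\xi,v))-(g,h)(s(-\xi,-v)).$$
This is nonzero by injectivity. Its $\mathbb R^d$ component is at distance less than $2\rho$ from $2v$. So for $|v|=\rho$ and $0\le\lambda\le1$, the extension
$$\Theta(\lambda\xi,v)=\lambda\Theta(\xi,v)+(1-\lambda)(2v,0)$$
is also nonzero.

We have obtained a continuous odd map without zeros, with values in $\mathbb R^{d+q}$, on the boundary of the product of the unit ball of $\mathbb R^{q+1}$ and $\bar B(0,\rho)$. This boundary is a centrally symmetric sphere of dimension $d+q$, which contradicts the Borsuk–Ulam theorem. □

### 5.3 Proofs of the main results

*Proof of Theorem 1.* (a) Take $Q=\Omega_d$. The derivatives of order $l$ of $F_M\circ T_Q$ are $O(n^l)$, so by interpolation its $C^{m,\beta}$ norm is $O(n^\alpha)$. Thus $f=c_0n^{-\alpha}F_M\circ T_Q$ lies in $\mathcal H^\alpha$ for some $c_0=c_0(d,\alpha)>0$. By (5.1),
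$$\operatorname{dist}(f,\mathcal N_M)\ge c_0\epsilon_dn^{-\alpha}\ge c_0\epsilon_d4^{-\alpha}M^{-\alpha/d}.$$

For the upper bound, let $N=\lfloor M^{1/d}\rfloor$. By Jackson's theorem [20], each $f\in\mathcal H^\alpha$ is within $O(N^{-\alpha})$ of a polynomial map of total degree at most $N$. Its regular values are dense by Sard's theorem, and each has at most $N^d\le M$ preimages by Bézout's theorem.

A continuous piecewise affine map with $M$ pieces has valence at most $M$. Indeed, each nonsingular piece contributes at most one preimage, and the singular pieces map into finitely many hyperplanes. For $\alpha\le2$, linear interpolation on the standard triangulation of mesh $2/N$ has error $O(N^{-\alpha})$. Precomposing with coordinatewise truncation extends the interpolant to $\mathbb R^d$ with at most $3^dd!\,N^d$ pieces. Take the largest $N\ge1$ for which this number is at most $M$, or use the zero map if there is none.

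(b) Any continuous map can be changed by an arbitrarily small amount so that it has the form in (5.1) on a small cube. So the closure of $\mathcal N_M$ has empty interior. For the second assertion, choose disjoint cubes $Q_M\subset\Omega_d$ and put $f^*=\sum_M\delta_MF_M\circ T_{Q_M}$. If the numbers $\delta_M>0$ decrease fast enough, then $f^*$ is $C^\infty$, and (5.1) applies for every $M$. □

*Proof of Corollary 1.* In a distributed layer, each coordinate has at most $2r+1$ breakpoints. So the layer has at most $(2r+2)^d$ affine pieces. A residual block has at most $(n+1)^d$ pieces, cut out by $n$ hyperplanes. A spline layer is a polynomial map of degree at most $N$ on each of $n^d$ boxes, so its valence is at most $(nN)^d$ by the theorems of Sard and Bézout. The three bounds now follow from (1.3).

For a definable family, uniform finiteness gives one number $M$ that bounds the size of every finite fiber of every $\Psi_\theta$. For each $\theta$, the points with infinite fiber form a set of dimension less than $d$ [6, Chapters 3 and 4]. Hence $\operatorname{val}(\Psi_\theta)\le M$ for all $\theta$, and Theorem 1 applies. □

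*Proof of Theorem 2.* For a nonconstant complex polynomial $R$, the valence of $R\times\mathrm{id}$ is $\deg R$. This proves sufficiency.

For necessity, let $E$ be the finite set of critical values of $P$. Choose a finite connected graph $Y_0\subset\mathbb C\setminus E$ whose loops generate $\pi_1(\mathbb C\setminus E)$. Take $Y=Y_0\times\{0\}$ and a bounded open neighborhood $V$ of $Y$ in $(\mathbb C\setminus E)\times\mathbb R^{d-2}$. The set $U=(P\times\mathrm{id})^{-1}(V)$ is bounded. The monodromy group $\Gamma$ of $P$ acts transitively on a fiber, so the preimage of $Y$ is path connected. Thus Theorem 5 applies to any sufficiently good approximant from $\mathcal N_M$.

Fix a point $x$ over $Y$, and let $\Gamma_j$ be the stabilizer of its $\sim_j$ class. Then $\Gamma_0\subset\dots\subset\Gamma_J=\Gamma$, the group $\Gamma_0$ is the stabilizer of $x$, and $[\Gamma_j:\Gamma_{j-1}]=k_j/k_{j-1}\le M$. Since $\Gamma$ is the Galois group of $P(z)-w$ over $\mathbb C(w)$, we obtain fields
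$$\mathbb C(z)=K_0\supset K_1\supset\dots\supset K_J=\mathbb C(P),\qquad [K_{j-1}:K_j]\le M.$$

By the polynomial form of Lüroth's theorem [18, Chapter 1], a field between $\mathbb C$ and $\mathbb C(z)$ that contains a nonconstant polynomial is generated by a polynomial. So $K_j=\mathbb C(P_j)$ for polynomials $P_j$, with $P_0=z$ and $P_J=P$. Then $P_j=R_j\circ P_{j-1}$ for a rational function $R_j$ of degree $[K_{j-1}:K_j]$. Since $P_{j-1}$ maps onto $\mathbb C$, the function $R_j$ has no finite pole and is a polynomial. Hence $P=R_J\circ\dots\circ R_1$. □

*Proof of Theorem 3.* ReLU networks of hidden width $2d$ are dense in $C(\Omega_d,\mathbb R^d)$ [7]. By Lemma 3, each of them agrees on $\Omega_d$ with an element of $\mathcal D(D,r)$ when $D\ge2d$. Corollary 1 excludes $D=d$.

Put $q=D-d+r$, and suppose that $r<D$. Append $D-d$ zeros to the output of the final affine map. By Lemma 5, the resulting network on $\mathbb R^D$ is $r$-liftable. Restricting the injective approximants to $\Omega_d\times\{0\}$ gives:

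$(*)$ Every element of $\mathcal D(D,r)$ is a uniform limit of maps $g$ for which some continuous map $(g,h):\Omega_d\to\mathbb R^d\times\mathbb R^q$ is injective.

If $D<3d/2-r$, then $2q+1\le d$, and in particular $r<D$. By $(*)$ and Lemma 7 with $k=d$, the space $\mathcal D(D,r)$ is not universal. □

*Proof of Theorem 4.* (a) Shallow ReLU networks are dense in $C(\Omega_k,\mathbb R^k)$ [13], and their weights may be taken rational. Since $\sigma$ is positively homogeneous, $F$ is within $\epsilon/2$ of $N/l$, with $l\in\mathbb N$ and $N$ as in Lemma 4. Apply that lemma, and absorb the factor $1/l$ on the first $k$ outputs into the final affine map.

(b) Apply $(*)$ with $D=d$, and Lemma 7 with $q=r$.

(c) By Lemma 5, these networks are $1$-liftable. Apply Lemma 7 with $(k,q)=(2,1)$. □
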